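# EXACT INDEPENDENCE THRESHOLDS FOR LAWS OF THE ITERATED LOGARITHM IN THE TAILS

Claude

*Autonomous unpublished manuscript*

Einmahl and Mason found the almost sure upper limit of the normalized weighted uniform $[0,1]^d$ empirical process over the region $t_1\cdots t_d\le k_n/n$. We keep their monotonicity, growth and summability conditions, but assume only that any $\rho\log\log n$ of the observations from the $n$th onward are independent. For every $\rho>0$ we obtain the best possible upper and lower bounds for the upper limit. This is done both when $k_n/\log\log n\to\infty$ and, without weights, when $k_n\sim c\log\log n$. There is an explicit $\rho_0$ such that the upper half of the law holds for all such sequences if and only if $\rho\ge\rho_0$, and the whole law if and only if $\rho\ge2\rho_0$.

*AMS subject classifications.* Primary 60F15; secondary 60E15, 41A17.

*Key words and phrases.* Weighted empirical processes, laws of the iterated logarithm, limited independence, weighted polynomials.

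## 1. Setting and statement of the results.

Fix $d\in\mathbb N$ and let $X_1,X_2,\ldots$ be random vectors, each uniform on $[0,1]^d$ but not necessarily independent. Write $F_n$ for the empirical distribution function of the first $n$ of them, $|t|=t_1\cdots t_d$ and $U_n(t)=n^{1/2}(F_n(t)-|t|)$. For $0<\nu\le\frac12$ we consider

$$D_{n,\nu}(k_n)=\sup_{0<|t|\le k_n/n}\Big(\frac n{k_n}\Big)^\nu\frac{|U_n(t)|}{|t|^{1/2-\nu}},\qquad L=\limsup_{n\to\infty}\frac{D_{n,\nu}(k_n)}{(\log\log n)^{1/2}}.$$

Two conditions are in force throughout.

**(A)** $0<k_n\le n$, $k_n\uparrow$, $k_n/n\downarrow0$, $k_n/\log\log n\to c\in(0,\infty]$ and $\log\log(n/k_n)/\log\log n\to\alpha$.

**(B)** Either $\nu=\frac12$, or $\nu<\frac12$ and $\sum a_n(\log(1/a_n))^{d-1}<\infty$, where $a_n=n^{-1}(k_n^{2\nu}\log\log n)^{-1/(1-2\nu)}$.

Put $\sigma=1+\alpha(d-1)$. If $c<\infty$, then $\sigma=d$ and (B) forces $\nu=\frac12$. In that case let $\beta>1$ solve $\beta\log\beta-\beta+1=d/c$. For independent observations, Theorems 1 and 2 of Einmahl and Mason (1988) give

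$$L=\Lambda\quad\text{a.s.},\qquad\text{where }\Lambda=\begin{cases}(2\sigma)^{1/2},&c=\infty,\\ c^{1/2}(\beta-1),&c<\infty.\end{cases}\tag{1.1}$$

Related results for independent observations are due to Kiefer (1972), Alexander (1987), Einmahl (1992) and Giné and Koltchinskii (2006). Our aim is to find how much independence (1.1) requires, and what replaces it when less is available.

We say that the sequence has *order* $\rho>0$ if, for each $n\ge3$, any $r\le\rho\log\log n$ of the vectors $X_n,X_{n+1},\ldots$ are independent. The bound on $r$ has to be tied to the smallest index, since tying it to the largest would give full independence.

Earlier work points to this scale. Pairwise independence does not support the classical limit theorems beyond the strong law; see Janson (1988) and Benjamini, Kozma and Romik (2006). On the other hand, Schmidt, Siegel and Srinivasan (1995) showed that $O(\log(1/p))$-wise independence gives tail bounds of Chernoff type down to probability $p$. Bun and Steinke (2014) proved that this order is necessary for sums of random signs. These results hold up to constant factors, whereas (1.1) is a statement about a constant.

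To state our results, define for $u,\lambda\ge0$ and $0<\rho\le\infty$

$$g_c(u)=\begin{cases}(2u)^{1/2}+u/(2c^{1/2}),&u\le2c,\\ c^{1/2}+u/c^{1/2},&u\ge2c,\end{cases}\qquad \Psi_c(\rho,\lambda)=\int_0^\rho\operatorname{arcosh}\Big(1+\frac{(\lambda-g_c(u))^+}{(2u\wedge4c)^{1/2}}\Big)du,$$

with $g_\infty(u)=(2u)^{1/2}$. The function $\Psi$ is continuous in $(c,\rho,\lambda)$ and increases strictly from $0$ to $\infty$ in $\lambda$. Define $\Lambda^+(\rho)$ and $\Lambda^-(\rho)$ by

$$\Psi_c(\rho,\Lambda^+(\rho))=\sigma,\qquad\Lambda^-(\rho)=\Lambda\wedge g_c(\rho/2).\tag{1.2}$$

**THEOREM 1.** *Assume* (A) *and* (B), *and let $\rho>0$. Every sequence of order $\rho$ satisfies*

(i) $L\le\Lambda^+(\rho)$ *a.s.*;

(ii) $L\ge\Lambda^-(\rho)$ *a.s.*

Neither bound can be improved, for any value of the parameters.

**THEOREM 2.** *Assume* (A) *and* (B), *and let $\rho,\varepsilon>0$.*

(i) *Some sequence of order $\rho$ has $L\ge\Lambda^+(\rho)-\varepsilon$ a.s.*

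(ii) *Some sequence of order $\rho$ has $L\le\Lambda^-(\rho)+\varepsilon$ a.s.*

Let $\rho_0$ solve $g_c(\rho_0)=\Lambda$, that is,

$$\rho_0=\begin{cases}1+\alpha(d-1),&c=\infty,\\ 2c(\beta^{1/2}-1)^2,&c<\infty\text{ and }\beta\le4,\\ c(\beta-2),&c<\infty\text{ and }\beta\ge4.\end{cases}\tag{1.3}$$

**COROLLARY.** *Assume* (A) *and* (B). *The inequality $L\le\Lambda$ a.s. holds for all sequences of order $\rho$ if and only if $\rho\ge\rho_0$. The law* (1.1) *holds for all of them if and only if $\rho\ge2\rho_0$.*

REMARK 1. For $c=\infty$ we have $\Lambda^-(\rho)=(\rho\wedge2\sigma)^{1/2}$. If also $\rho\le\sigma$, then $\Lambda^+(\rho)=(2\rho)^{1/2}\cosh\theta$, where $\theta\ge0$ solves $1+2\theta+e^{-2\theta}=2\sigma/\rho$. For example, when $k_n=n^{1/2}$ the limit $(2d)^{1/2}$ is guaranteed exactly for $\rho\ge2d$.

REMARK 2. Formula (1.3) changes at $c=d/(8\log2-3)$. For $\beta>4$ the third expression is smaller than the second. The saving comes from the counts being integers: the proof then uses polynomials that need be nonnegative only at $0,1,2,\ldots$.

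REMARK 3. If $\nu<\frac12$ and the series in (B) diverges, then $L=\infty$ a.s. for every sequence of positive order. Indeed, the Borel–Cantelli lemma for pairwise independent events gives $|X_n|\le\varepsilon a_n$ infinitely often, and the choice $t=X_n$ gives $L\ge\frac12\varepsilon^{\nu-1/2}$.

Several of our tools come from the literature on limited independence. Orthogonal polynomials were used there by Tietäväinen (1990) to bound the range of a sum of bits, and Bazzi (2017) showed that bound to be tight up to a constant factor when the degree of independence is small. Benjamini, Gurel-Gurevich and Peled (2012) use duality, the moment problem and second moments. Bun and Steinke (2014) combine duality with restricted range inequalities of the kind due to Mhaskar and Saff (1985).

The closest work for $c<\infty$ is that of Peled, Yadin and Yehudayoff (2011), who compare the integer and real moment problems for a binomial count. Their comparison loses an exponential factor when the number of moments is proportional to the mean, which is the case needed here. Lemmas 2 and 3 below give the exact exponent for Poisson moments. The change of formula in (1.3) is an instance of the saturation studied by Rakhmanov (1996), and occurs at the transition point of Gross and Witten (1980). The positivity argument in Lemma 7 is the induction of Dobrushin (1996); see also Scott and Sokal (2005).

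## 2. Proofs of the results.

Lemmas 1–3 concern polynomials under a Poisson law. Lemmas 4 and 5 reduce $L$ to counts in a discrete family of boxes. Theorem 1 is proved next, and then Theorem 2. Its second part takes the most work, because all the boxes must be controlled at once although they overlap. The letter $C$ denotes constants that may change from line to line.

For $\kappa>0$ and real $x\ge0$ put $\pi_\kappa(x)=e^{-\kappa}\kappa^x/\Gamma(x+1)$,

$$H(x)=x\log(x/\kappa)-x+\kappa,\qquad J(x)=\begin{cases}2(x^{1/2}-\kappa^{1/2})^2,&x\le4\kappa,\\ x-2\kappa,&x\ge4\kappa.\end{cases}$$

Let $Z$ be Poisson with mean $\kappa$. By Stirling's formula, with absolute constants,

$$\pi_\kappa(x)\asymp(x+1)^{-1/2}e^{-H(x)}.\tag{2.1}$$

The interval $K_u=\{x\ge0:J(x)\le u\}$ has endpoints $\kappa+u/2\pm(2\kappa u)^{1/2}$ if $u\le2\kappa$, and equals $[0,u+2\kappa]$ otherwise. Define $\theta(u,x)\ge0$ and $I_s(x)$ by

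$$\cosh\theta(u,x)=1+\frac{\operatorname{dist}(x,K_u)}{(2\kappa(u\wedge2\kappa))^{1/2}},\qquad I_s(x)=\int_0^s\theta(u,x)\,du.$$

We write $J(x;\kappa)$, etc., when $\kappa$ has to be shown. If $\ell>0$, $\lambda\ge0$ and $x=\kappa+\lambda(\kappa\ell)^{1/2}$, then

$$I_{\rho\ell}(x)=\ell\,\Psi_{\kappa/\ell}(\rho,\lambda),\qquad J(x)\le u\ell\iff\lambda\le g_{\kappa/\ell}(u).\tag{2.2}$$

The function $J$ is convex and homogeneous in $(x,\kappa)$, hence subadditive. Also $J(x)\ge(x^{1/2}-\kappa^{1/2})^2\vee(x-2\kappa)$. For $y\ge0$, the quantity $\theta(u,\kappa+y;\kappa)$ is nondecreasing in $y$ and nonincreasing in $u$ and $\kappa$. For $y\le\kappa$ we have $J(\kappa-y)\ge J(\kappa+y)$. Thus for $\kappa\le k$,

$$I_s(\kappa+y;\kappa)\ge I_s(k+y;k),\qquad J(x;\kappa)\ge J(k+|x-\kappa|;k).\tag{2.3}$$

**LEMMA 1.** *We have $I_\infty=H$. Moreover, for all $s,\mu>0$,*

$$H(x)-I_s(x)\ge\mu\big(e^{-2\mu}J(x)-s\big).\tag{2.4}$$

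PROOF. For $0<s\le2\kappa$ let $b=(s/(2\kappa))^{1/2}$ and

$$x(z)=\kappa(1+bz)(1+b/z),\qquad G(z)=2x(z)\log(1+bz)-2\kappa bz-\kappa b^2.$$

The function $G$ is analytic in the unit disc and continuous on its closure. On the unit circle $x(z)=\kappa|1+bz|^2$ runs through $K_s$, and $\operatorname{Re}G(z)=H(x(z))$.

If $J(x)\ge s$, then $x=x(z)$ for a real $z$ with $|z|=e^{-\theta(s,x)}$. We claim that

$$I_s(x)=G(z)-s\log|z|.\tag{2.5}$$

Keep $x$ fixed and write the right side as $2x\log(1+bz)-2\kappa bz-\kappa b^2(1+2\log|z|)$. Where $x=x(z)$, its partial derivative in $z$ is $0$ and that in $b$ is $-4\kappa b\log|z|$. Its total derivative in $s$ is therefore $\theta(s,x)$. It tends to $0$ as $s\downarrow0$, so (2.5) holds.

If $x\le4\kappa$ and $x\ne\kappa$, the choice $s=J(x)$ gives $|z|=1$ and $I_\infty(x)=H(x)$. The case $x=\kappa$ is trivial. If $2\kappa\le s<J(x)$, then $x-s=2\kappa\cosh\theta$ with $\theta=\theta(s,x)$, and integration gives

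$$I_\infty(x)-I_s(x)=2\kappa(\theta\cosh\theta-\sinh\theta).\tag{2.6}$$

For $s=2\kappa$, formula (2.5) shows that $H(x)-I_s(x)$ has this same value. Hence $I_\infty(x)=H(x)$ for $x>4\kappa$ too.

Now let $u<J=J(x)$. If $x>\kappa$, then $\cosh\theta(u,x)\ge(J/u)^{1/2}$, because the right endpoint of $K_u$ has derivative at least $(\kappa/(2u))^{1/2}$. If $x<\kappa$, then $J\le2\kappa$ and

$$\cosh\theta(u,x)=(J/u)^{1/2}-\frac{J-u}{2(2\kappa u)^{1/2}}\ge\tfrac12\big((J/u)^{1/2}+(u/J)^{1/2}\big).$$

In both cases $\theta(u,x)\ge\mu$ for $u\le e^{-2\mu}J$, which gives (2.4). □

**LEMMA 2.** *Let $\kappa\ge1$, $s\in\mathbb N$, and let $Q$ be a real polynomial of degree at most $s$. For integers $x\ge0$,*

$$|Q(x)|\le Cs^3(1+J(x))^{1/2}e^{I_s(x)}E|Q(Z)|,$$

*where $C$ is absolute.*

PROOF. Assume $E|Q(Z)|=1$ and expand $Q(x)=\sum c_j(x)_j$ in falling factorials. Then

$$F(z):=E\,Q(Z)z^Z=e^{\kappa(z-1)}\sum_{j\le s}c_j(\kappa z)^j.$$

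The function $z^{-s}F(z)e^{-\kappa(z-1/z)}$ is bounded and analytic for $|z|\ge1$, and its modulus is at most $1$ on the unit circle. So

$$|F(z)|\le|z|^s\exp\{\kappa\operatorname{Re}(z-1/z)\},\qquad|z|\ge1.\tag{2.7}$$

Suppose first that $s\ge2\kappa$. Cauchy's estimate on $|z|=e^{\theta(s,x)}$, together with (2.6), gives $|Q(x)|\pi_\kappa(x)\le e^{I_s(x)-H(x)}$. Since $x\le J(x)+s$, the assertion follows from (2.1).

Suppose next that $s<2\kappa$, and let $A=\max_{K_s}|Q|e^{-H}$. Apply the maximum principle to $z^sQ(x(z))e^{-G(z)}$ in the unit disc. By (2.5) we get $|Q(x)|\le Ae^{I_s(x)}$ for $x\notin K_s$. The same holds on $K_s$, where $I_s=H$. It remains to show that $A\le Cs^3$.

For real $y\ge0$, Hankel's formula for $1/\Gamma$ gives

$$Q(y)\pi_\kappa(y)=\frac1{2\pi i}\int F(z)z^{-y-1}\,dz.$$

The contour runs from $-\infty$ to $-1$, around the unit circle, and back. By (2.7),

$$|Q(y)|\pi_\kappa(y)\le1+\int_0^\infty e^{-2\kappa(\sinh u-u)}\,du\le C.$$

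Thus $A\le C\kappa^{1/2}$, which suffices unless $\kappa/s^6$ exceeds a large absolute constant.

In the remaining case $|H'|\le3(s/\kappa)^{1/2}$ on $K_s$. Let $A$ be attained at $y_0$, and take an interval in $K_s$ of length $(\kappa/s)^{1/2}$ that contains $y_0$. There $|Q|\le e^3|Q(y_0)|$. By Markov's inequality for the derivative of a polynomial, $|Q|\ge|Q(y_0)|/2$ on a subinterval of length $C^{-1}\kappa^{1/2}s^{-5/2}\ge2$. Summing $|Q|\pi_\kappa$ over the integers in it gives $A\le Cs^{5/2}$. □

Call a polynomial $W$ a *density polynomial* if $W\ge0$ on $\{0,1,\ldots\}$ and $EW(Z)=1$.

**LEMMA 3.** *Let $x>\kappa\ge1$.*

(i) *For $s>0$ there is a density polynomial $W$ of degree at most $s$ such that $\log W(x')\ge I_s(x)-2I_2(x)$ for all integers $x'\ge0$ with $|x'-\kappa|\ge x-\kappa$.*

(ii) *There is a density polynomial $W$ of degree at most $J(x)$ with $EW(Z)(Z-x)^2=o(\kappa J(x))$ as $\kappa\wedge J(x)\to\infty$.*

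PROOF. The orthonormal Charlier polynomials satisfy

$$(y-\kappa-i)\phi_i(y)=b_{i+1}\phi_{i+1}(y)+b_i\phi_{i-1}(y),\qquad b_i=(\kappa i)^{1/2}.\tag{2.8}$$

In (i) we may assume $s\le J(x)$, and in (ii) we set $s=J(x)$. Let $m=\lfloor\kappa\wedge(s/2)\rfloor$ and $j=\lfloor(s-2\kappa)^+\rfloor$. For $Q$ of degree at most $m$ with $EQ(Z)^2=1$, put

$$W(y)=\kappa^{-j}(y)_j\,Q(y-j)^2.$$

Then $EW(Z)f(Z)=EQ(Z)^2f(Z+j)$. In particular $W$ is a density polynomial of degree at most $s$.

(i) Take $Q=\phi_m$. Suppose $s\le2\kappa$ and put $R_i=e^{\theta(2i,x)}$ for $1\le i\le m$. These numbers decrease, and $b_i(R_i+1/R_i)=x-\kappa-i$. Induction in (2.8) gives

$$b_i|\phi_i(x')|\ge(x-\kappa-i-b_i/R_i)\,|\phi_{i-1}(x')|=b_iR_i|\phi_{i-1}(x')|.$$

Hence $\log\phi_m(x')^2\ge2\sum_{i=1}^m\theta(2i,x)\ge I_s(x)-I_2(x)$.

If $s>2\kappa$, then $x-j\ge4\kappa$ and necessarily $x'\ge x$. We have $\kappa^{-j}(x')_j\ge e^{H(x)-H(x-j)}$. The case already treated, applied to $x-j$ and $2\kappa$, gives

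$$\log W(x')\ge H(x)-H(x-j)+I_{2\kappa}(x-j)-I_2(x)=I_{2\kappa+j}(x)-I_2(x),$$

where the equality follows from (2.6). Finally $I_s(x)-I_{2\kappa+j}(x)\le I_1(x)\le I_2(x)$.

(ii) Take $h=\lfloor m^{1/2}\rfloor$ and $Q=h^{-1/2}\sum_{m-h<i\le m}\phi_i$. We have $x-j=\kappa+m+2b_m+o(b_m)$. Expand $(y-x+j)Q(y)$ in the $\phi_i$ by means of (2.8). Four coefficients are $O(h^{-1/2}b_m)$, at most $h$ others are uniformly $o(h^{-1/2}b_m)$, and the rest vanish. Their squares sum to $o(b_m^2)=o(\kappa s)$. □

We shall also use the following identity. If $N$ is binomial $(\tau,p)$ and $\kappa=\tau p$, then

$$P(N=x)/\pi_\kappa(x)=\pi_{\tau-\kappa}(\tau-x)/\pi_\tau(\tau),\qquad0\le x\le\tau.\tag{2.9}$$

For $p\le\frac12$ this ratio is bounded by an absolute constant.

We turn to the discretization. A *box* is a product of intervals in $(0,\infty)\times[0,1]^d$. For a box $R$ let $\kappa(R)$ be its volume, $N(R)=\#\{n:(n,X_n)\in R\}$ and $S(R)=N(R)-EN(R)$. Let $S^*(R)$ be the supremum of $|S(R')|$ over boxes $R'\subset R$. Note that $EN(R)\le\kappa(R)+1$.

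**LEMMA 4.** *Let $\ell$ be large, and suppose that any $\lfloor\rho\ell/2\rfloor$ of the observations in the time interval of $R$ are independent. Then, with $C=C(\rho,d)$,*

$$P\big(S^*(R)>C((\kappa(R)\ell)^{1/2}+\ell)\big)\le e^{-(d+2)\ell}.\tag{2.10}$$

*Further, given $\varepsilon,c_0>0$ there is an $\eta>0$ such that $k\ge c_0\ell$ and $\kappa(R)\le\eta k$ imply*

$$P\big(S^*(R)>\varepsilon(k\ell)^{1/2}\big)\le e^{-(d+2)\ell}.\tag{2.11}$$

PROOF. Take an even $r\in[\rho\ell/4,\rho\ell/2]$. For a fixed box $R'\subset R$, the $r$th moment of $S(R')$ is the same as under independence. So Bernstein's inequality gives $\|S(R')\|_r\le C((r\kappa(R'))^{1/2}+r)$.

Let $h\ge0$ be the least integer with $2^h\ge\kappa(R)/r$, and divide each side of $R$ into $2^h$ equal parts. Every box in $R$ is a disjoint union of dyadic boxes, at most $2^{d+1}$ of each shape $\mathbf j\in\{0,\ldots,h\}^{d+1}$, and a remainder. The remainder is covered by $2d+2$ of the $(d+1)2^h$ grid slabs, each of volume at most $r$. Writing $\bar j$ for the sum of the entries of $\mathbf j$, we get for $r\ge4(d+1)$

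$$\|S^*(R)\|_r\le C\sum_{\mathbf j}2^{\bar j/r}\big((r\kappa(R)2^{-\bar j})^{1/2}+r\big)+C2^{h/r}r\le C\big((r\kappa(R))^{1/2}+r\big).$$

Markov's inequality yields (2.10). This implies (2.11) when $k\ge c_1\ell$ with $c_1$ large.

If $k<c_1\ell$, let $j=\lfloor(\varepsilon c_0^{1/2}\wedge\rho/4)\ell\rfloor$. We have $S^*(R)\le N(R)\vee EN(R)$ and $P(N(R)\ge j)\le(eEN(R)/j)^j$. Now take $\eta$ small. □

Fix a small $\delta>0$. Put $q=1+\delta$, $n_i=\lfloor q^i\rfloor$ and $k(i)=k_{n_i}$, and let $T$ be the least integer with $q^{-T}\le\delta$. Only large $i$ will matter. Unless stated otherwise, $\ell=\log i\sim\log\log n_i$.

Let $\mathcal W_i$ be the family of *windows*

$$w=(n_{i-T},n_i]\times(q^{-T}t,t],\qquad t=(q^{-j_1},\ldots,q^{-j_d}),\quad\delta k(i)\le n_i|t|\le k(i),$$

where $j_1,\ldots,j_d$ are nonnegative integers. Set

$$k_w=k(i)^{2\nu}(n_i|t|)^{1-2\nu},\qquad M_i=\max_{w\in\mathcal W_i}|S(w)|/(k_w\ell)^{1/2}.$$

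If $\nu<\frac12$, then $na_n\downarrow$ and $\sum a_n<\infty$ give $na_n=o(1/\log n)$, and so $c=\infty$. Hence in all cases $k_w/\ell\to c$ uniformly. Also $\kappa(w)\asymp k_w$ and $\kappa(w)\le(1-q^{-T})k_w$.

For $i$ divisible by $T$, let $\mathcal W_i'$ consist of the windows with $n_i|t|>k(i)/q$ and $j_1,\ldots,j_{d-1}$ divisible by $T$. The windows in $\bigcup_i\mathcal W_i'$ are disjoint. For large $i$,

$$\#\mathcal W_i\asymp\#\mathcal W_i'\asymp\big(\log(n_i/k(i))\big)^{d-1}=i^{\sigma-1+o(1)},\qquad\kappa(w)\ge(1-\delta)^{d+3}k(i)\ \text{ for }w\in\mathcal W_i'.\tag{2.12}$$

**LEMMA 5.** *Given $\rho,\varepsilon>0$, for all small enough $\delta$ every sequence of order $\rho$ satisfies*

$$\limsup M_i-\varepsilon\le L\le\limsup M_i+\varepsilon\quad a.s.$$

PROOF. Let $n_i\le n<n_{i+1}$ and $x=n|t|\le k_n$. We have to study

$$\big|S((0,n]\times[0,t])\big|\big/\big(k_n^\nu x^{1/2-\nu}(\log\log n)^{1/2}\big).\tag{2.13}$$

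Each statement below holds almost surely for all large $i$.

Since $\sum P(|X_j|<j^{-2})<\infty$, we have $|X_j|\ge n^{-1/4}$ for all $j\le n^{1/8}$. These observations thus contribute at most $n^{-1/4}x^{1/2}$ to the numerator. We may therefore replace $(0,n]$ by $(n_i^{1/8},n]$. After this change Lemma 4 applies, and by the Borel–Cantelli lemma its bounds may be used for $O(i^d)$ boxes for each $i$.

Suppose first that $x\le2^{d+1}\delta k_n$. There is a $t'\ge t$ with coordinates in $\{2^{-j}:0\le j\le2i\}$ and $|t'|\le2^d|t|\vee n_i^{-2}$. We use the $O(i^d)$ boxes $(n_i^{1/8},n_{i+1}]\times[0,t']$. For $\nu=\frac12$, (2.11) shows that (2.13) is at most $\varepsilon$ when $\delta$ is small.

For $\nu<\frac12$ the denominator of (2.13) equals $(x/(na_n))^{1/2-\nu}$. If $x\ge(\log n)^{-1/2}$, then (2.10) bounds (2.13) by

$$C\delta^\nu+C\ell\,(na_n/x)^{1/2-\nu}=C\delta^\nu+o(1),$$

with $C$ independent of $\delta$. If $x<(\log n)^{-1/2}$, the count is at most $2d+2$. This is because the probability that some relevant box holds $2d+3$ points is $O(i^d\,i^{-(2d+3)/2})$, which is summable. For any fixed $K$, condition (B) and $a_n\downarrow0$ give $\min_{j\le n}|X_j|>Ka_n$. The count is therefore zero unless $x>Kna_n$. So (2.13) is at most $(2d+2)K^{\nu-1/2}+o(1)$, where $K$ is arbitrary.

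Suppose now that $x>2^{d+1}\delta k_n$. Rounding the coordinates of $t$ down to powers of $q$ gives a window $w\in\mathcal W_i$ with $k_w\le k_n^{2\nu}x^{1-2\nu}$. The part of $(n_i^{1/8},n]\times[0,t]$ outside $w$ splits into $2d+2$ boxes. They lie in $2d+2$ boxes that depend only on $w$ and have volume at most $C(d)\delta k_w$. By (2.11), this part contributes at most $\varepsilon(k_w\ell)^{1/2}$ when $\delta$ is small.

This proves the upper bound for $L$. The same estimate, with $n=n_i$ and $t$ the corner of $w$, proves the lower bound. □

**PROOF OF THEOREM 1(i).** Let $\lambda>\Lambda^+(\rho)$, $w\in\mathcal W_i$, $\kappa=\kappa(w)$ and $y=\lambda(k_w\ell)^{1/2}$. The first $s=\lfloor\rho\log\log n_{i-T}\rfloor$ moments of $N(w)$ are binomial. Take $W$ from Lemma 3(i) with $x=\kappa+y$. By (2.9), $EW(N(w))\le C$. Also $I_2(x)=O(\log\ell)$. Markov's inequality, (2.3) and (2.2) now give

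$$P(|S(w)|\ge y)\le Ce^{-I_s(x)+2I_2(x)}\le i^{-\Psi_c(\rho,\lambda)+o(1)}.$$

Since $\Psi_c(\rho,\lambda)>\sigma$, these probabilities are summable over all windows, by (2.12). Hence $\limsup M_i\le\lambda$ a.s., and Lemma 5 completes the proof. □

**PROOF OF THEOREM 1(ii).** By Lemma 1 and (2.2), $\Psi_c(\infty,\lambda)=cH(1+\lambda c^{-1/2};1)$ for $c<\infty$. Letting $c\to\infty$ gives $\Psi_\infty(\infty,\lambda)=\lambda^2/2$. Therefore

$$\Psi_c(\infty,\Lambda)=\sigma.\tag{2.14}$$

Fix $0<\lambda<\Lambda^-(\rho)$. Let $h\to\infty$ through multiples of $T$ and put $\ell=\log h$. Consider the $m=h^{\sigma+o(1)}$ windows in $\mathcal W_i'$ with $h<i\le2h$. Put $y_w=(\kappa(w)\ell)^{1/2}$ and $x_w=\kappa(w)+\lambda y_w$. By (2.2), (2.12), (2.14) and continuity, for small $\varepsilon$ and $\delta$ and large $h$,

$$J(x_w;\kappa(w))\le(\rho/2-\varepsilon)\ell,\qquad H(x_w+\varepsilon y_w;\kappa(w))\le(\sigma-\varepsilon)\ell.\tag{2.15}$$

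Let $\Pi$ be a Poisson process of rate one, independent of the observations. Let $\tilde N(w)$ be the count obtained when each time boundary $n_i$ is replaced by $\tilde n_i=n_h+\Pi(n_i-n_h)$. Only observations after the $n_h$th are involved. So the joint moments of the $\tilde N(w)$, up to total degree $\rho\log\log n_h$, are those of independent Poisson variables with means $\kappa(w)$.

Take $W_w$ from Lemma 3(ii) with $x=x_w$, and put

$$Y_w=W_w(\tilde N(w))\,1\{|\tilde N(w)-x_w|\le\varepsilon y_w\}.$$

The indicator is at least $1-(\tilde N(w)-x_w)^2/(\varepsilon y_w)^2$, so $EY_w\to1$ uniformly. For $w\ne w'$, the first part of (2.15) gives

$$EY_wY_{w'}\le EW_w(\tilde N(w))W_{w'}(\tilde N(w'))=1.$$

By Lemma 2 and the second part of (2.15), $Y_w\le h^{\sigma-\varepsilon+o(1)}=o(m)$. Hence the variance of $m^{-1}\sum Y_w$ tends to $0$. With probability tending to one, some $Y_w$ is positive.

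With probability tending to one we also have $|\tilde n_i-n_i|\le2(n_i\ell)^{1/2}$ for $h\le i\le2h$. Then $|\tilde N(w)-N(w)|$ is bounded by the counts in two fixed boxes of volume at most $4(n_i\ell)^{1/2}k(i)/n_i=o(y_w)$. By (2.11), with probability tending to one it is at most $\varepsilon y_w$ for all $w$.

Events whose probabilities tend to one occur infinitely often almost surely. So $\limsup M_i\ge(\lambda-2\varepsilon)(1-\delta)^{(d+3)/2}$ a.s., and Lemma 5 finishes the proof. □

The examples require a binomial form of Lemma 2.

**LEMMA 6.** *Let $\ell\to\infty$ and let $N$ be binomial $(\tau,p)$, where $p\to0$ and $\kappa=\tau p\ge\ell/C$. Fix $\mu>0$. Uniformly over integers $0\le s\le C\ell$ and polynomials $Q$ of degree at most $s$,*

$$|Q(x)|\le e^{I_s(x)+o(\ell)}E|Q(N)|\quad\text{for integers }x\ge0\text{ with }J(x)\le C\ell,\tag{2.16}$$

$$E|Q(N)|\exp\{\mu e^{-3\mu}J(N)\}\le e^{\mu s+o(\ell)}E|Q(N)|.\tag{2.17}$$

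PROOF. We may assume $s\ge1$. With $Z$ in place of $N$, (2.16) follows from Lemma 2. So does (2.17), by (2.1) and (2.4), because

$$\sum_x(x+1)^{-1/2}(1+J(x))^{1/2}\exp\{-\mu(e^{-2\mu}-e^{-3\mu})J(x)\}$$

is bounded uniformly in $\kappa$. Here we used $J(x)\ge(x^{1/2}-\kappa^{1/2})^2$.

It follows that, for a large constant $C'$, at least half of $E|Q(Z)|$ comes from $\{J(Z)\le C'\ell\}$. On that set $(x-\kappa)^2=O(\kappa\ell)$. The ratio (2.9) is there at least $C^{-1}\exp\{-(x-\kappa)^2/(\tau-\kappa)\}=e^{-o(\ell)}$. Hence $E|Q(Z)|\le e^{o(\ell)}E|Q(N)|$. Since (2.9) is bounded above, both inequalities carry over to $N$. □

Both examples arise by changing the law of certain counts in an independent sequence. We use one of two families of disjoint boxes $v$.

- For part (i), the $i$th *layer* is $\mathcal W_i'$, for $i$ divisible by $T$.
- For part (ii), the $i$th layer consists of the *cells* $(n_{i-1},n_i]\times(t/q,t]$, with $t=(q^{-j_1},\ldots,q^{-j_d})$, that lie in some window.

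In either case layer $i$ has $m_i=O((\log(n_i/k(i)))^{d-1})$ boxes. Their spatial parts $A_v$ are disjoint and have volumes $|A_v|\asymp k(i)/n_i$. Thus $p_v:=m_i|A_v|\to0$.

For each large $i$, partition $[0,1]^d$ into $m_i$ sets of equal volume, each containing one $A_v$. Start from an independent uniform sequence. Give each observation in the time interval of the layer the *label* $v$ of the set into which it falls, and let $\tau_v$ be the number of labels $v$. Given all labels, the counts $N(v)$ are independent and binomial $(\tau_v,p_v)$.

Call layer $i$ *regular* if $|\tau_v-E\tau_v|\le C(\ell E\tau_v)^{1/2}$ for all its boxes. For a suitable $C$, the probabilities of irregularity are summable by Bernstein's inequality. In regular layers,

$$\kappa_v':=\tau_vp_v=\kappa(v)+o\big((\kappa(v)\ell)^{1/2}\big),\tag{2.18}$$

and Lemma 6 applies.

We shall change only the conditional law of the counts given the labels. The law of the labels is kept, and so is the conditional law of the observations given labels and counts. The following criterion tells us when the new sequence is admissible.

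**(M)** *The new sequence is uniform and has order $\rho$ if, for each $n\ge3$, the change preserves the conditional expectation of every polynomial of degree at most $1\vee\rho\log\log n$ in the counts of the layers with $n_i\ge n$.*

To see this, take $e$ observations with label $v$. Given labels and counts, the probability that exactly a prescribed $a$ of them lie in $A_v$ is

$$(N(v))_a(\tau_v-N(v))_{e-a}/(\tau_v)_e,$$

a polynomial of degree $e$. Different labels are conditionally independent. Once it is known which observations lie in $A_v$, their positions do not depend on the counts. So the conditional expectation of a bounded function of $r$ observations is a polynomial of degree at most $r$ in the counts of their layers. This proves (M).

**PROOF OF THEOREM 2(i).** Let $0<\lambda<\Lambda^+(\rho)$. For $v$ in a regular layer $i$ put

$$s=\lceil\rho\log\log n_i\rceil,\qquad x_v=\lceil\kappa_v'+\lambda(\kappa_v'\ell)^{1/2}\rceil.$$

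For large $i$ we have $x_v\le\tau_v$. By (2.2), (2.12) and (2.16), there is a $\gamma>0$ such that, for small $\delta$ and large $i$,

$$i^{\gamma-\sigma}|Q(x_v)|\le E|Q(N(v))|\quad\text{whenever }\deg Q\le s.$$

Here the expectation is conditional on the labels. The Hahn–Banach theorem gives a function $\psi$ with $|\psi|\le1$ and $E(\psi Q)(N(v))=i^{\gamma-\sigma}Q(x_v)$ for these $Q$.

Multiply the binomial law by $1-\psi$ and add an atom of mass $i^{\gamma-\sigma}$ at $x_v$. The result is a probability law with the same first $s$ moments. Use these laws independently for the boxes of all large regular layers. By (M), the new sequence has order $\rho$.

By (2.12), the masses of the atoms have an infinite sum almost surely. So $N(v)=x_v$ infinitely often. With (2.18) this gives $\limsup M_i\ge\lambda(1-\delta)^{(d+3)/2}$ a.s. Now apply Lemma 5, with $\lambda$ close to $\Lambda^+(\rho)$ and $\delta$ small. □

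For the last proof we need two known results.

**FACT 1** [John (1948)]. On a real normed space of dimension $m$ there is a Euclidean norm $\|\cdot\|_2$ with $\|\cdot\|\le\|\cdot\|_2\le m^{1/2}\|\cdot\|$.

**FACT 2** [Erdős and Spencer (1991); see Alon and Spencer (2008), Section 5.1]. Let $m$ events be indexed by the vertices of a graph with degrees at most $g$, and let $0<a<1$. Suppose that each event has conditional probability at most $a(1-a)^g$, given any intersection of complements of other events not adjacent to it. Then with probability at least $(1-a)^m$ none of the events occurs.

**PROOF OF THEOREM 2(ii).** If $g_c(\rho/2)\ge\Lambda$, an independent sequence will do, by (1.1). It is therefore enough to construct a sequence with $L\le g_c(\rho/2)+\varepsilon$.

Fix $0<\gamma<1$, a large $i_0$ and a horizon $h>i_0$, and condition on the labels. Let $i_*$ be the least integer $\ge i_0$ such that all layers in $(i_*,h]$ are regular. Let $V$ be the set of cells in these layers. For the moment we consider only windows made of cells in $V$, and regard them as subsets of $V$.

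Each window has $\Delta=T^{d+1}$ cells, and each cell lies in at most $\Delta$ windows. For a cell $v$ in layer $i$ put

$$s_v=\lceil\tfrac12\rho\log\log n_i\rceil,\qquad J_v=J(N(v);\kappa_v').$$

Give the monomial $\prod N(v)^{e_v}$ the *weight* $\sum e_v/s_v$. The weight of a polynomial is the largest weight of its monomials. Call a window $w$ *bad* if $\sum_{v\in w}J_v/s_v>1+2\gamma$.

**LEMMA 7.** *If $i_0$ is large enough, independently of $h$ and the labels, there is a probability density $f$ with respect to the law of $(N(v))_{v\in V}$ with the following properties.*

(a) *$EfQ=EQ$ for all polynomials $Q$ of weight at most $2$.*

(b) *For each $s\ge1$, the probability under $f$ that some window with $\min_{v\in w}s_v\ge s$ is bad is at most $1/s$.*

PROOF. For nonempty $U\subset V$ put $s_U^*=\max_Us_v$ and $\Sigma_U=\sum_Us_v$. Let $\mathcal P_U$ be the space of polynomials of weight at most $1$ in $(N(v))_{v\in U}$. Below, $o(1)$ refers to $i_0\to\infty$ and is uniform in $U$.

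*Step 1: an inequality in several variables.* For each $v$, apply Fact 1 to the norm $E|Q(N(v))|$ on the polynomials of degree at most $s_v$, and orthonormalize the powers. This gives polynomials $Q_{v,e}$ of degree $e$, $0\le e\le s_v$, with $E|Q_{v,e}|\le1$. The coefficient functionals of this basis have norm at most $(s_v+1)^{1/2}$.

Expand $Q\in\mathcal P_U$ in the products $\prod_UQ_{v,e_v}$. Only terms with $\sum e_v\le s_U^*$ occur, and there are at most $\prod_U(s_v+1)$ of them. Treating one variable at a time shows that each coefficient has modulus at most $\prod_U(s_v+1)^{1/2}E|Q|$. So (2.17) and independence give

$$E|Q|\exp\Big\{\mu e^{-3\mu}\sum_UJ_v\Big\}\le\exp\{\mu s_U^*+o(1)\Sigma_U\}\,E|Q|.$$

Choose $\mu$ with $e^{4\mu}=1+\gamma/2$, and let

$$O_U=\Big\{\sum_UJ_v\ge e^{4\mu}s_U^*\vee(\gamma\Sigma_U/\Delta)\Big\}.$$

On $O_U$ we have $\mu e^{-3\mu}\sum_UJ_v-\mu s_U^*\ge\mu(e^{-3\mu}-e^{-4\mu})\gamma\Sigma_U/\Delta$. Hence, for some $c_1=c_1(\gamma,\Delta)>0$ and large $i_0$,

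$$E|Q|1_{O_U}\le e^{-2c_1\Sigma_U}E|Q|,\qquad Q\in\mathcal P_U.\tag{2.19}$$

*Step 2: local corrections.* Call two cells adjacent if they lie in a common window. A *cluster* is a nonempty connected set of cells. A cell is *high* if $J_v/s_v>\gamma/\Delta$. For a cluster $U$ define the events

$$G_U=\Big\{\sum_{v\in w\cap U}J_v/s_v\le1+\gamma\text{ for every window }w\Big\},\qquad B_U=\{\text{all cells of }U\text{ are high}\}\setminus G_U.$$

Both depend only on the counts in $U$.

We claim that $B_U\subset O_U$. On $B_U$ we clearly have $\sum_UJ_v\ge\gamma\Sigma_U/\Delta$. Let $K=\lceil4\Delta/\gamma\rceil$, and note that $s_v/s_{v'}=1+o(1)$ for cells within graph distance $K$. If $\#U\le K$, the failure of $G_U$ gives $\sum_UJ_v\ge e^{4\mu}s_U^*$. If $\#U>K$, then $U$ contains $K$ cells within distance $K$ of a cell where $s_U^*$ is attained. So $\Sigma_U\ge Ks_U^*/2$ and $\gamma\Sigma_U/\Delta\ge2s_U^*$. The claim follows.

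Next take $0\ne Q\in\mathcal P_U$ and consider the probability with density $|Q|/E|Q|$. For a window $w$ that meets $U$, the event $\{\sum_{w\cap U}J_v/s_v>1+\gamma\}$ is contained in $O_{w\cap U}$. Fixing the counts outside $w\cap U$ turns $Q$ into an element of $\mathcal P_{w\cap U}$. So, by (2.19), the event has conditional probability $o(1)$ given those counts.

There are at most $\Delta\#U$ such events, and each shares variables with at most $\Delta^2$ others. Fact 2 with $a=1/(2\Delta)$ gives $E|Q|1_{G_U}\ge2^{-\#U}E|Q|$. Together with (2.19), for large $i_0$,

$$|EQ1_{B_U}|\le e^{-c_1\Sigma_U}E|Q|1_{G_U},\qquad Q\in\mathcal P_U.$$

By the Hahn–Banach theorem there is a function $\psi_U$ of the counts in $U$ such that

$$|\psi_U|\le e^{-c_1\Sigma_U}1_{G_U},\qquad EQ(\psi_U-1_{B_U})=0\quad\text{for all }Q\in\mathcal P_U.\tag{2.20}$$

*Step 3: the density and its moments.* Let $\partial U$ be the set of cells outside $U$ that are adjacent to it. Let $\chi_U$ be the indicator that no cell of $\partial U$ is high. Two clusters are *separated* if they are disjoint and not adjacent. For $0<\xi<1$ put $t_U=1-s_U^*1\{\xi<1/s_U^*\}$ and

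$$f_\xi=\sum_{\mathcal F}\prod_{U\in\mathcal F}t_U\chi_U(\psi_U-1_{B_U}),\qquad f=\int_0^1f_\xi\,d\xi.$$

The sum is over all families $\mathcal F$ of pairwise separated clusters. The empty family contributes $1$.

Multiply the term of $\mathcal F$ by a monomial. If the variables of some $U\in\mathcal F$ carry weight at most $1$ in that monomial, then the product has expectation zero. This follows from (2.20) on integrating first over the counts in $U$, since by separation no other factor of the term depends on them.

In particular $Ef_\xi=1$. For a monomial of weight at most $2$, every family with two or more members contributes zero. The families with one member contribute zero after integration in $\xi$, because $\int_0^1t_U\,d\xi=0$. This proves (a).

*Step 4: positivity.* Fix the values of the counts. Let $\mathcal B$ be the set of clusters with $\chi_U1_{B_U}=1$. They are connected components of the set of high cells, so they are pairwise separated.

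Each $U\in\mathcal B$ is also separated from each $U'$ with $\chi_{U'}\psi_{U'}\ne0$. Otherwise $U\subset U'$, since $U$ is connected and high while $\partial U'$ has no high cell. But then $G_{U'}$ holds and implies $G_U$, contrary to $B_U$. It follows that

$$f_\xi=\Xi(V)\prod_{U\in\mathcal B}(1-t_U).\tag{2.21}$$

Here $z_U=t_U\chi_U\psi_U$, and $\Xi(V')$ is the sum of $\prod_{U\in\mathcal F}z_U$ over separated families of clusters contained in $V'$.

For any given $\zeta>0$, we have $|z_U|\le\Sigma_Ue^{-c_1\Sigma_U}\le\zeta^{\#U}$ when $i_0$ is large. For $v\in V'$,

$$\Xi(V')=\Xi(V'\setminus\{v\})+\sum_{v\in U\subset V'}z_U\,\Xi\big(V'\setminus(U\cup\partial U)\big).$$

At most $\Delta^{4m}$ clusters of size $m$ contain $v$, and each has $\#(U\cup\partial U)\le\Delta^2m$. For small $\zeta$, induction on $\#V'$ therefore gives $\Xi(V')>0$ and

$$\Big|\frac{\Xi(V')}{\Xi(V'\setminus\{v\})}-1\Big|\le\sum_{m\ge1}\big(\Delta^42^{\Delta^2}\zeta\big)^m\le\tfrac12.$$

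Since $t_U\le1$, (2.21) shows that $f_\xi\ge0$.

Finally, let $w$ be a bad window with $\min_ws_v\ge s$. Its cells that are not high contribute at most $\gamma$ to $\sum_wJ_v/s_v$. Its high cells lie in a single component $U$ of the set of high cells, and hence $U\in\mathcal B$. For $\xi\ge1/s$ we have $t_U=1$, so $f_\xi=0$ by (2.21). This proves (b). □

We return to the proof of Theorem 2(ii). Use $f$ to change the conditional law of the counts, and call the resulting law of the sequence $P_h$. The polynomials in (M) have weight at most $2$ in the counts of $V$. So $P_h$ has order $\rho$.

Let $w\in\mathcal W_i$ be a window of $V$ that is not bad, with $i$ large, and put $\kappa_w'=\sum_{v\in w}\kappa_v'$. By (2.18), $\kappa_w'\le k_w$. Subadditivity of $J$ gives

$$J(N(w);\kappa_w')\le\sum_{v\in w}J_v\le(1+3\gamma)\rho\ell/2.$$

By (2.3), (2.2) and (2.18), for large $i$,

$$|S(w)|/(k_w\ell)^{1/2}\le\lambda:=g_c\big((1+4\gamma)\rho/2\big).$$

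Now use Lemma 7(b) and the summability of the probabilities of irregular layers. They give numbers $\eta_j\to0$, not depending on $h$, such that

$$P_h\Big(\max_{j\le i\le j'}M_i>\lambda\Big)\le\eta_j\quad\text{for all }j\le j'\le h.\tag{2.22}$$

The space $([0,1]^d)^{\mathbb N}$ is compact, so a subsequence of $(P_h)$ converges weakly. The limit has uniform marginals and order $\rho$. The events in (2.22) are determined by finitely many counts in boxes, so their boundaries are null under the limit. Hence (2.22) holds in the limit for all $j\le j'$, and $\limsup M_i\le\lambda$ a.s. Taking $\gamma$ and $\delta$ small and applying Lemma 5 completes the proof. □

**PROOF OF THE COROLLARY.** The integrand of $\Psi_c(\rho,\Lambda)$ is positive exactly for $u<\rho_0$. By (2.14), $\Lambda^+(\rho)=\Lambda$ for $\rho\ge\rho_0$, and $\Lambda^+(\rho)>\Lambda$ otherwise. By (1.2), $\Lambda^-(\rho)=\Lambda$ for $\rho\ge2\rho_0$, and $\Lambda^-(\rho)<\Lambda$ otherwise. Both assertions now follow from Theorems 1 and 2. □
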